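# When the a priori radius can be removed from shrinking projection algorithms for asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge's shrinking projection algorithm with variable coefficients works on unbounded domains, but it must be given the radius of a ball that meets the solution set. We determine when this datum can be removed, for deterministic algorithms that make finitely many evaluations per step. Let $C$ be a closed convex subset of a Hilbert space and $\{\gamma_n\}$ a known positive nonincreasing null sequence. Consider the self-mappings $S$ of $C$ that have a fixed point and satisfy $\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2$. A shrinking projection algorithm that converges to a fixed point for all such $S$ and all starting points exists if and only if $C$ is a line, or $C$ has a bounded slice and either its recession cone lies in a ray or $\sum\sqrt{\gamma_n}/n<\infty$. In the other cases, no deterministic procedure using finitely many evaluations can always find a half-space that contains a fixed point and excludes a non-fixed starting point.

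**Mathematics Subject Classification:** 47H09; 47H10; 47J25.

**Keywords:** fixed point, asymptotically nonexpansive mapping, shrinking projection method, unbounded domain, lower bound

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $F(S)$ for the fixed point set of $S:C\to C$. Fix numbers
$$\gamma_1\ge\gamma_2\ge\cdots>0,\qquad \gamma_n\to0,\qquad k_n=\sqrt{1+\gamma_n}.$$
The mapping $S$ is *asymptotically nonexpansive* [1] with this sequence if
$$\|S^nx-S^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1. \tag{1.1}$$
Let $\mathcal A$ be the class of mappings that satisfy (1.1) and have a fixed point. Condition (1.1) is the case $\kappa=0$, $c_n=0$ of
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n,$$
where $0\le\kappa<1$ and $0\le c_n\to0$. This inequality defines the asymptotically $\kappa$-strict pseudocontractions in the intermediate sense [2]. An impossibility result for $\mathcal A$ therefore holds for that larger class too.

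For nonexpansive mappings, the shrinking projection method needs no information about where the fixed points lie.

**Theorem A** (Takahashi, Takeuchi and Kubota [3]). *Let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. Let $x_1\in C_0=C$ and*
$$C_n=\{z\in C_{n-1}:\|Sx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_n}x_1.$$
*Then $x_n\to P_{F(S)}x_1$.*

Here each value of $S$ confines $F(S)$ to a half-space. In contrast, the inequality $\|S^nx-z\|\le k_n\|x-z\|$ excludes only a ball of points $z$. To recover half-spaces, Kim and Xu [4] assumed that $C$ is bounded, while Sahu, Xu and Yao [2] and Ceng and Yao [5] assumed that the solution set is bounded. Building on [6], Ge [7] removed these assumptions for the larger class above, combined with a monotone variational inequality. For $\mathcal A$, his theorem gives the following.

**Theorem B** (See [7, Theorem 3.1]). *Let $S\in\mathcal A$, $x_1\in C_0=C$, and let $r_0>0$ satisfy $r_0\ge\operatorname{dist}(x_1,F(S))$. Suppose that $\inf\alpha_n>0$, $\inf\beta_n>0$ and $\alpha_n+\beta_n\le1$. Put*
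$$\begin{cases}
z_n=(1-\hat\beta_n)x_n+\hat\beta_nS^nx_n,\\
C_n=\{z\in C_{n-1}:\|z_n-z\|^2\le\|x_n-z\|^2-\alpha_n\hat\beta_n\|x_n-S^nx_n\|^2+\theta_n\},\\
x_{n+1}=P_{C_n}x_1,
\end{cases}\tag{1.2}$$
*where $\hat\beta_n=\beta_n/(1+\|x_n-x_1\|^2)$ and $\theta_n=2\beta_n\gamma_n(1+r_0^2)$. Then $\{x_n\}$ converges strongly to a point of $F(S)$.*

One a priori datum remains, namely $r_0$. It is absent from [7, Theorem 3.8], where $\gamma_n=0$. This suggests two questions. (1) When $\gamma_n>0$, can $r_0$ be removed by a better choice of coefficients or sets, or by making more evaluations? (2) If this is not always possible, for which $C$ and $\{\gamma_n\}$ is it possible?

We answer both questions for $\mathcal A$, allowing every deterministic algorithm with finitely many evaluations per step (Theorem 3.5). Lines aside, there are three kinds of domains.

- If $C$ has no bounded slice, the radius cannot be removed, however fast $\gamma_n$ decreases. Examples are $\mathbb R^2$ and the positive cone of $\ell^2$.
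- If $C$ has a bounded slice and its recession cone lies in a ray, the radius can always be removed. An example is a solid paraboloid.
- On every other domain, such as a quadrant, the radius can be removed if and only if
$$\sum_{n=1}^\infty\frac{\sqrt{\gamma_n}}{n}<\infty. \tag{1.3}$$

For $\gamma_n=(\log(n+1))^{-\alpha}$, condition (1.3) means $\alpha>2$.

We know of no earlier necessary condition for removing the radius. Oracle lower bounds such as [8, 9] count evaluations when a radius or a bounded domain is given, whereas ours exclude every finite number of evaluations. Several ingredients are classical. We use a resisting oracle, as in [10], and a slow spiral of small distortion, as in John's work [11]. The auxiliary points of our algorithm are of the type used by Browder [12] and by Lim and Xu [13]. Theorem 3.3 is related to Bruck's estimate [14] for convex combinations of approximate fixed points on bounded sets; the difficulty here is that our bound must not depend on the distance between the two points.

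## 2 Preliminaries

We use the following terms.

- A *slice* of $C$ is a nonempty set $\{x\in C:\langle a,x\rangle<b\}$. For the related notion of a well-positioned set, see [15].
- $\operatorname{rec}C=\{y:C+y\subset C\}$ is the recession cone. It contains every weak limit of $t_nz_n$ with $z_n\in C$ and $0<t_n\to0$.
- $B_r(x)$ is a closed ball, $t_+=\max\{t,0\}$, and $\operatorname{Lip}$ denotes the Lipschitz constant.
- A *procedure* is a deterministic rule that knows $C$, $\{\gamma_n\}$ and $x_1\in C$. It learns about $S$ only by evaluating it at adaptively chosen points of $C$. Each output follows finitely many evaluations. Their number may depend on $S$, and other computations are unrestricted.
- A *shrinking projection algorithm* is a procedure that outputs nonempty closed convex sets $C=C_0\supset C_1\supset\cdots$ and the points $x_{n+1}=P_{C_n}x_1$.
- A procedure *cuts off* $x_1$ if, for every nonexpansive $S\in\mathcal A$ with $x_1\notin F(S)$, it stops and returns a closed half-space that does not contain $x_1$.

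The first lemma is standard (compare [1]). We include the proof because $C$ may be unbounded.

**Lemma 2.1.** *Let $S\in\mathcal A$. Then*

(i) *$F(S)$ is closed and convex;*

(ii) *if $y_j\in C$, $y_j\rightharpoonup x$ and $\|y_j-Sy_j\|\to0$, then $x\in F(S)$;*

(iii) *every orbit $\{S^jp\}$ is bounded, and its closed convex hull meets $F(S)$.*

*Proof.* By continuity, $F(S)$ is closed, and $S^nx\to x$ implies $Sx=x$. If $x=tz+(1-t)z'$ with $z,z'\in F(S)$ and $t\in[0,1]$, then $\|S^nx-x\|^2\le\gamma_nt(1-t)\|z-z'\|^2$. This proves (i). Orbits are bounded because $\|S^jp-z\|\le k_1\|p-z\|$.

Let $\{y_j\}$ be the sequence in (ii) or the orbit in (iii), and put $\phi(y)=\limsup_j\|y_j-y\|^2$. Since $\phi-\|\cdot\|^2$ is convex and continuous, $\phi$ has a unique minimizer $x$, and $\phi(y)\ge\phi(x)+\|y-x\|^2$. This minimizer lies in the closed convex hull of $\{y_j\}$, and in (ii) it is the weak limit. In both cases $\phi(S^nx)\le(1+\gamma_n)\phi(x)$, so $S^nx\to x$. □

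**Lemma 2.2** (Kirszbraun [16]). *A Lipschitz mapping from a subset of $\mathbb R^m$ into a closed convex set $D\subset\mathbb R^m$ extends to a mapping $\mathbb R^m\to D$ with the same Lipschitz constant.*

**Lemma 2.3.** (i) *If $C$ has a bounded slice, there is a continuous affine function $\ell$ with*
$$\ell(z)\ge1+\|z-x_1\|,\qquad z\in C. \tag{2.1}$$
*In this case $C$ contains no line. Moreover, if $z_n\in C$ and $\|z_n\|\to\infty$, then $z_n/\ell(z_n)$ has a subsequence converging weakly to a nonzero element of $\operatorname{rec}C$.*

(ii) *Suppose that $C$ has no bounded slice and contains no line. Let $E$ be a finite-dimensional subspace and $q$ a relative interior point of $P_E(C)$. Then $\{z\in C:P_Ez=q\}$ is unbounded.*

*Proof.* (i) There are $x_0\in C$, $a\in H$ and $\rho>0$ such that $\{z\in C:\langle a,z-x_0\rangle\le1\}\subset B_\rho(x_0)$. By convexity, every other $z\in C$ satisfies $\|z-x_0\|\le\rho\langle a,z-x_0\rangle$. So $\ell=\rho\langle a,\cdot\rangle+K$ satisfies (2.1) for large $K$, and (2.1) excludes lines. The sequence $z_n/\ell(z_n)$ is bounded, and each weak cluster point $y$ satisfies $\rho\langle a,y\rangle=1$.

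(ii) Suppose that this set is bounded. Choose a polytope $B\subset C$ whose projection contains a relative ball of radius $\rho>0$ about $q$. For $x\in C$, put $t=\rho/(\rho+\|P_Ex-q\|)$. There is $y\in B$ with $P_E(tx+(1-t)y)=q$. Hence $t\|x\|$ is bounded, and for some $K>0$,
$$\|x\|\le K(1+\|P_Ex\|)\quad(x\in C),\qquad \|y\|\le K\|P_Ey\|\quad(y\in\operatorname{rec}C).$$
By the second inequality and weak compactness, the cone $P_E(\operatorname{rec}C)$ is closed. It is also pointed: if $y,y'\in\operatorname{rec}C$ and $P_E(y+y')=0$, then $y'=-y$, so $y=0$ because $C$ contains no line. Thus some $a\in E$ satisfies $\langle a,y\rangle>0$ for all nonzero $y\in\operatorname{rec}C$.

A slice defined by $a$ contains points $z_n$ with $\|z_n\|\to\infty$. A weak cluster point $y$ of $z_n/\|z_n\|$ lies in $\operatorname{rec}C$ and satisfies $\|P_Ey\|\ge1/K$ and $\langle a,y\rangle\le0$. This is a contradiction. □

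**Lemma 2.4.** *Let $e$ be a unit vector. For each $\frac12$-Lipschitz $g:\mathbb R\to[0,1]$, let $S_g:C\to C$ be given, where $S_gx$ is determined by $x$ and $g(\langle x,e\rangle)$. Suppose that a procedure stops on every $S_g$. Then there is a $g$, with fixed point $v^*$, such that every point $y_i$ evaluated in the run on $S_g$ satisfies $\langle y_i,e\rangle\ne v^*$.*

*Proof.* Assign values of $g$ as they are requested. Keep them in $(0,1)$, with $|g(v)-g(v')|<\frac12|v-v'|$ for distinct arguments. At a new argument $v$, these requirements define finitely many open intervals that intersect pairwise. Their intersection is a nonempty open interval, so we may choose $g(v)\ne v$. Extend the resulting finite or countable assignment by Lemma 2.2. The run on $S_g$ is the one just described, and no requested argument is fixed by $g$. □

After applying Lemma 2.4 we always move the origin to $v^*e$. Then $g(0)=0$, the values of $g$ lie in $I=[-v^*,1-v^*]\subset[-1,1]$, and the numbers $w_i=\langle y_i,e\rangle$ are nonzero. Choose $\delta>0$ with $|w_i|\ge2\delta$ for all $i$. Let $\pi$ be the function that vanishes on $[-\delta,\delta]$, is the identity outside $(-2\delta,2\delta)$, and is affine on the two remaining intervals. Put
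$$\tilde g=g\circ\pi,\qquad \chi(w)=(1-|w|/\delta)_+ .$$
Then $\tilde g:\mathbb R\to I$ is 1-Lipschitz, vanishes on $[-\delta,\delta]$, and satisfies $|\tilde g(w)|\le\min\{1,|w|/2\}$. Also
$$\tilde g(w_i)=g(w_i),\qquad\chi(w_i)=0,\qquad\chi(0)=1. \tag{2.2}$$
Finally, there is an integer $N\ge1$, depending only on $\delta$, such that
$$|t_{k+1}|\le|\tilde g(t_k)|\ \text{ for all }k\ge0\quad\Longrightarrow\quad t_k=0\ \text{ for all }k\ge N. \tag{2.3}$$

## 3 Results and proofs

**Theorem 3.1.** *Suppose that $C$ is not a line and has no bounded slice. Let $x_1\in C$. For every procedure that cuts off $x_1$, there is $S\in\mathcal A$ with $x_1\notin F(S)$ on which the procedure returns a half-space disjoint from $F(S)$.*

*Proof.* The proof has three steps.

**Step 1.** We find distant points of $C$ that the procedure discards.

Choose the origin and the unit of length so that $C$ contains a segment $[0,2e]$, where $\|e\|=1$ and $x_1=2e$. If $C$ contains a line with unit direction $d$, we can take $e\perp d$, and we put
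$$S_gx=\langle x,d\rangle d+g(\langle x,e\rangle)e.$$
Otherwise we put $S_gx=g(\langle x,e\rangle)e$. These are nonexpansive members of $\mathcal A$ that do not fix $x_1$. Apply Lemma 2.4, move the origin, and let $Q=\{x:\langle a,x\rangle\ge b\}$ be the returned half-space.

If $C$ contains a line, choose the sign of $d$ so that $\langle a,d\rangle\le0$. Put $q=x_1$, and choose $\rho\ge0$ with $|\langle y_i,d\rangle|\le\rho$ for all $i$.

If $C$ contains no line, put $\rho=0$ and let $E$ be the span of $e$, $a$ and the points $y_i$. Since $x_1\in P_E(C)\setminus Q$, there is a relative interior point $q$ of $P_E(C)$ outside $Q$. By Lemma 2.3(ii), $C$ contains points $q+Rd$ with $R$ arbitrarily large and $d\perp E$ a unit vector, which may depend on $R$.

In both cases $q$ and $\rho$ are fixed, and for arbitrarily large $R$ there is a unit vector $d\perp e,q$ such that
$$z=q+Rd\in C\setminus Q,\qquad [-\rho,\rho]d+Ie\subset C,$$
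$$|\langle y_i,d\rangle|\le\rho,\qquad S_gy_i=\langle y_i,d\rangle d+g(w_i)e .$$
We take $R\ge2\rho+1$. All constants below are independent of $R$ and $d$.

**Step 2.** We construct $S:C\to C$ with $Sy_i=S_gy_i$ for all $i$ and $F(S)=\{z\}$.

Put $s(u)=(u-\rho)_+/(R-\rho)$. On $[-\rho,R]\times\mathbb R$ define
$$\Phi(u,w)=ud+s(u)q+we,\qquad T(u,w)=(u',w'),$$
$$u'=u+R^{-2}\chi(w)(R-u),\qquad w'=(1-s(u'))\tilde g(w).$$
For $x\in C$ let $Gx=(u,\langle x-s(u)q,e\rangle)$, where $u=P_{[-\rho,R]}\langle x,d\rangle$. Set $S=\Phi TG$.

If $u'\le\rho$, then $\Phi(u',w')\in[-\rho,\rho]d+Ie$. Otherwise
$$\Phi(u',w')=(1-s(u'))(\rho d+\tilde g(w)e)+s(u')z.$$
Thus $S$ maps $C$ into $C$. Since $G\Phi(u',w')=(u',w')$, we have $S^n=\Phi T^nG$. By (2.2), $Sy_i=S_gy_i$.

By (2.3), $T^N$ takes its values on the axis $w=0$. On this axis $T$ multiplies $R-u$ by $1-R^{-2}$. Hence every orbit of $S$ converges to the fixed point $\Phi(R,0)=z$.

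**Step 3.** We show that $S$ satisfies (1.1) when $R$ is large.

Write $\Delta$ for the difference of a quantity at two points. Then
$$|\Delta u'|\le|\Delta u|+\frac{2}{\delta R}|\Delta w|,\qquad |\Delta w'|\le|\Delta w|+\frac2R|\Delta u'|. \tag{3.1}$$
In particular $T$ is $(1+O(1/R))$-Lipschitz. So are $G$ and $\Phi$.

For large powers we need a finer estimate. Given $x,y\in C$, put $\xi=|\langle x-y,d\rangle|$ and $\zeta=|\langle x-y,e\rangle|$. Let $(u^{(k)},w^{(k)})=T^kG$. Induction on $k=0,\dots,N$, using (3.1), gives
$$|\Delta w^{(k)}|=O(\zeta+\xi/R),\qquad|\Delta u^{(k)}|\le\xi+O(\zeta/R+\xi/R^2).$$
Since $\xi^2+\zeta^2\le\|x-y\|^2$, the Cauchy–Schwarz inequality yields $|\Delta u^{(N)}|\le(1+O(R^{-2}))\|x-y\|$. Because $q\perp d$, the mapping $u\mapsto\Phi(u,0)$ is also $(1+O(R^{-2}))$-Lipschitz. Therefore, for some integer $K$,
$$\operatorname{Lip}S^n\le(1+KR^{-2})(1-R^{-2})^{n-N},\qquad n\ge N.$$
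The right side is at most 1 when $n\ge N+K$. For the finitely many $n<N+K$, we have $\operatorname{Lip}S^n\le1+O(1/R)\le k_n$ once $R$ is large.

Thus $S\in\mathcal A$. The procedure sees the same values on $S$ as on $S_g$, so it returns $Q$. But $F(S)=\{z\}$, where $z\notin Q$ and $z\ne x_1$. □

The next construction applies also to domains with a bounded slice. The orbits leave the observed region and then turn slowly into a discarded direction.

**Theorem 3.2.** *Suppose that $\operatorname{rec}C$ contains two linearly independent vectors and that (1.3) fails. Then there is $x_1\in C$ for which the conclusion of Theorem 3.1 holds.*

*Proof.* The set $C$ contains a planar sector. Choose orthonormal vectors $d,e$ parallel to its plane and identify $ud+we$ with $(u,w)$. We can choose these vectors and the origin so that $[0,e]\subset C$ and $\operatorname{rec}C$ contains all vectors with polar angle in $[0,\alpha_0]$, where $0<\alpha_0<\pi/2$. Put
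$$x_1=(2\cot\alpha_0,\,2),\qquad S_gx=(\langle x,d\rangle_+,\ g(\langle x,e\rangle)).$$
Each $S_g$ is a nonexpansive member of $\mathcal A$ that does not fix $x_1$.

Apply Lemma 2.4, move the origin, and let $Q$ be the returned half-space. Now $x_1$ has polar angle $\alpha_1\in(0,\alpha_0]$, and $[0,\infty)\times I\subset C$. Fix $\rho\ge1$ with $\|y_i\|\le\rho$ for all $i$. It suffices to find $S\in\mathcal A$ that agrees with $S_g$ at the points $y_i$ and has no fixed point in $Q\cup\{x_1\}$.

**Step 1.** We settle the case $0\notin Q$.

With $u=P_{[0,\rho]}\langle x,d\rangle$, $w=\langle x,e\rangle$ and $\eta\in(0,1)$, put
$$Sx=\big((1-\eta\chi(w)^2)u,\ \tilde g(w)\big).$$
As a function of $(u,w)$, this is nonexpansive where $w\ge\delta$ and where $w\le-\delta$. Where $|w|\le\delta$, the second component vanishes, and the squared gradient of the first is at most
$$(1-\eta\chi^2)^2+4\eta^2\rho^2\chi^2/\delta^2.$$
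For small $\eta$ this is at most 1. Then $S$ is nonexpansive, agrees with $S_g$ at the $y_i$, and has $F(S)=\{0\}$.

From now on assume $0\in Q$. Then $tx_1\notin Q$ for every $t\ge1$.

**Step 2.** We construct a motion along a straight axis.

Let $L\ge2\rho$ be a large integer and let $R>2L$. Let $\tau$ equal 1 on $[0,L/2]$, vanish on $[L,\infty)$, and be affine in between. Put
$$\eta(u)=\frac{3L-\min\{u,2L\}}{L^2}\in\Big[\frac1L,\frac3L\Big].$$
On $D=[0,R]\times[-\rho,\rho]$ define $T(u,w)=(u',w')$ by
$$u'=\min\{R,\ u+\eta(u)\chi(\tau(u)w)\},\qquad w'=\tau(u')\tilde g(w).$$
Then $T$ maps $D$ into
$$\Lambda=([0,L]\times[-\rho,\rho])\cup([L,R]\times\{0\}).$$

The function $\eta(u)\chi(\tau(u)w)$ is $O(1/L)$-Lipschitz, and $|\Delta w'|\le|\Delta w|+2|\Delta u'|/L$. Hence $\operatorname{Lip}T\le1+K/L$ for an integer $K\ge1$ independent of $L$ and $R$.

If $w=0$ or $u\ge L$, then $T(u,w)=(f(u),0)$, where $f(u)=\min\{R,u+\eta(u)\}$. The function $f$ is nonexpansive, and it is $(1-L^{-2})$-Lipschitz on $[0,2L]$. Together with (2.3), this gives
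$$\operatorname{Lip}T^n\le e^{KN/L}\quad(n\ge1), \tag{3.2}$$
$$T^n(D)\subset\big[\min\{R,(n-N)/L\},\,R\big]\times\{0\}\quad(n\ge N). \tag{3.3}$$

Put $n_L=N+KNL$. For large $L$ we have $3n_L/L\le L$, so orbits starting in $\{u\le L\}$ remain in $\{u\le2L\}$ up to time $n_L$. On $\{u\le L\}$, the Lipschitz constant of $T^{n_L}$ is therefore at most $e^{KN/L}(1-L^{-2})^{KNL}\le1$. On $\{u\ge L\}$ it is also at most 1. Since $D$ is convex and $f$ is nonexpansive,
$$\operatorname{Lip}T^n\le1\quad(n\ge n_L). \tag{3.4}$$

If $L\gamma_{n_L}$ were bounded in $L$, monotonicity would give $\gamma_n=O(1/n)$, and (1.3) would hold. So we can fix a large $L$ with
$$e^{2KN/L}(1+1/L)\le1+\gamma_{n_L}. \tag{3.5}$$

**Step 3.** We bend the axis through the angle $\alpha_1$.

Put $\beta(u)=\gamma_{N+\lceil Lu\rceil}$ and $c=L+\rho$. Since (1.3) fails,
$$\int^\infty\frac{\sqrt{\beta(u)}}{u+2c}\,du=\infty.$$
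By the Cauchy–Schwarz inequality, $\int^\infty\beta=\infty$ as well. Choose $L_1>2L$ with $\beta(L_1)\le1/L$. Define a continuous curve $h(u)=r(u)(\cos\alpha(u),\sin\alpha(u))$ in four consecutive phases:

1. $r(u)=u$ and $\alpha=0$, until $u=L_1$;
2. $r'=\sqrt{1+\beta}$ and $\alpha=0$, until $r(u)=u+2c$;
3. $r'=1$ and $\alpha'=\sqrt\beta/r$, until $\alpha=\alpha_1$;
4. $r'=1$ and $\alpha=\alpha_1$ afterwards.

The two divergent integrals ensure that phases 2 and 3 end. Almost everywhere,
$$\|h'(u)\|^2\le1+\min\{\beta(u),1/L\}. \tag{3.6}$$
Choose $R$ in phase 4 with $r(R)>\|x_1\|$. Then $h(R)=tx_1$ for some $t>1$.

Define $\Phi(u,w)=h(u)+we$ on $\Lambda$. We claim that $\Phi$ does not decrease distances. It is the identity where $u\le L_1$. For two points of the axis, the claim follows from $r'\ge1$. It remains to compare $(u,0)$, where $u>L_1$, with a point $y\in[0,L]\times[-\rho,\rho]$. In phase 2, use $r(u)\ge u\ge L$. In the later phases, $\|y\|\le c$ gives
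$$\|h(u)-y\|\ge u+c\ge\|(u,0)-y\|.$$

**Step 4.** We define $S$ and verify (1.1).

By Lemma 2.2, $\Phi^{-1}$ has a nonexpansive extension $G_0:\mathbb R^2\to D$. Put
$$Gx=G_0(\langle x,d\rangle_+,\langle x,e\rangle),\qquad S=\Phi TG.$$
The range of $S$ lies in $([0,L]\times I)\cup h([0,R])\subset C$. Since $G\Phi$ is the identity on $\Lambda$, we have $S^n=\Phi T^nG$. Also $Sy_i=S_gy_i$, by (2.2) and $L\ge2\rho$.

Let $n<n_L$. The mapping $T^n$ sends segments to paths in $\Lambda$. By (3.6), $\Phi$ increases the length of such a path by a factor of at most $\sqrt{1+1/L}$. Thus (3.2) and (3.5) give $\operatorname{Lip}S^n\le k_{n_L}\le k_n$.

Let $n\ge n_L$. For $u\ge(n-N)/L$ we have $\beta(u)\le\gamma_n$. So (3.3), (3.4) and (3.6) give $\operatorname{Lip}S^n\le k_n$.

Finally, (3.3) shows that $S^n\equiv h(R)$ for large $n$. Hence $F(S)=\{h(R)\}$, which misses $Q\cup\{x_1\}$. □

We now show that (1.3) prevents this turning for every $S\in\mathcal A$, in every dimension.

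**Theorem 3.3.** *Assume (1.3). For every $\varepsilon>0$ there is $\nu(\varepsilon)>0$, depending only on $\varepsilon$ and $\{\gamma_n\}$, with the following property. Let $S\in\mathcal A$, $z\in F(S)$, $p\in C$, and $w=p+2^{-i}(z-p)$ for an integer $i\ge0$. Then*
$$\|p-Sp\|\le\nu(\varepsilon)\|w-p\|\quad\Longrightarrow\quad\|w-Sw\|\le\varepsilon\|w-p\|.$$

*Proof.* We pass from $z$ towards $p$ by repeated halving. After each halving we apply a random power of $S$, chosen so that the errors at different scales telescope.

**Step 1.** We choose the parameters.

Put $\gamma_0=\gamma_1$ and $k_0=k_1$. Let $A(M)$ be a geometric random variable on $\{0,1,2,\dots\}$ with mean $M$. Its generating function is $1/(1+M(1-t))$, and $\mathbb E A(M)^2=M(2M+1)$. For bounded $\phi$ and $A=A(M)$,
$$\mathbb E[\phi(A)-\phi(0)]=M\,\mathbb E[\phi(A+1)-\phi(A)]. \tag{3.7}$$
Each value of $A(M)$ has probability at most $1/M$. Hence $\mathbb E\gamma_{A(M)}\le\gamma_1n/M+\gamma_n$ for all $n\ge1$.

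For $j\ge1$ define
$$a_j=k_12^{-j/8}+\sqrt{\gamma_{2^{\lfloor j/4\rfloor}}},\qquad M_j=\sum_{l=1}^j2^la_l,\qquad\sigma_j=2^{-j}M_j.$$
By (1.3) and Cauchy condensation, $\sum\sigma_j=2\sum a_j<\infty$. The numbers $M_j$ increase and satisfy $M_j\ge2^{j/2}$. Taking $n=2^{\lfloor j/4\rfloor}$ above, we get
$$\mathbb E\gamma_{A(M_j)}\le a_j^2\le\sigma_j^2. \tag{3.8}$$

Choose $m\ge1$ so that $\sigma=\sum_{j>m}\sigma_j$ satisfies $15k_1^2\sqrt\sigma\le\min\{\varepsilon,1\}$. Put $\nu(\varepsilon)=2^{-m}$.

We may assume $i\ge1$ and $z\ne p$. Translate and rescale so that $p=0$ and $\|w\|=2^m$. Then $\|z\|=2^J$ with $J=m+i$. The hypothesis becomes $\|S0\|\le1$, and it implies $\|S^n0\|\le k_1n$.

**Step 2.** We construct a random chain of points.

Take independent random variables $B_{m+1},\dots,B_J$ as follows. The first has the law of $A(M_{m+1})$. For $j>m+1$, the law of $B_j$ is the mixture of the point mass at 0, with weight $M_{j-1}/M_j$, and the law of $A(M_j)$. Its generating function is
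$$\frac{1+M_{j-1}(1-t)}{1+M_j(1-t)}.$$
Therefore $A_j=B_{m+1}+\dots+B_j$ has the law of $A(M_j)$ for $j>m$. Put $A_m=0$ and
$$Y_J=z,\qquad Y_{j-1}=S^{B_j}(Y_j/2),\qquad Z_j=S^{A_j}Y_j.$$
These are bounded random points of $C$. We have $Z_J=z$ and $Z_{j-1}=S^{A_j}(Y_j/2)$, and $Y_j$ is independent of $A_j$. Let
$$d_j=2^{-j}\big(\mathbb E\|2Z_{j-1}-Z_j\|^2\big)^{1/2},\qquad D=\sum_{j=m+1}^Jd_j.$$
The triangle inequality in $L^2$, applied to the points $2^{-j}Z_j$, gives
$$\mathbb E\|Z_m-w\|^2\le4^mD^2,\qquad\mathbb E\|Z_j\|^2\le4^j(1+D)^2. \tag{3.9}$$
The law of $Y_{j-1}$ is a mixture of the laws of $Y_j/2$ and $Z_{j-1}$. By downward induction,
$$\mathbb E\|Y_j\|^2\le4^j(1+D)^2. \tag{3.10}$$

**Step 3.** We show that $D\le6k_1\sqrt\sigma$.

Put $V_j=\mathbb E(\|SZ_j\|^2-\|Z_j\|^2)$, so that $V_J=0$. For $m<j\le J$, apply (3.7) conditionally on $Y_j$ to obtain
$$\mathbb E\|Z_j\|^2-\mathbb E\|Y_j\|^2=M_jV_j,\qquad
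\mathbb E\|Z_{j-1}\|^2-\tfrac14\mathbb E\|Y_j\|^2=M_jV_{j-1}. \tag{3.11}$$
The parallelogram law and (1.1) give
$$\|2Z_{j-1}-Z_j\|^2\le2\|Z_{j-1}\|^2-\|Z_j\|^2+\tfrac12(1+\gamma_{A_j})\|Y_j\|^2.$$
Take expectations and use (3.8), (3.10) and (3.11). After division by $4^j\sigma_j=2^jM_j$, we find
$$\frac{d_j^2}{\sigma_j}\le\frac{V_{j-1}}{2^{j-1}}-\frac{V_j}{2^j}+\frac{\sigma_j}2(1+D)^2. \tag{3.12}$$

To bound $V_m$, write $M=M_{m+1}$, $A=A_{m+1}$ and $W=Y_{m+1}/2$. Since $\|S^AW\|\le k_A\|W\|+k_1A$, (3.11) gives
$$MV_m\le\sigma_{m+1}^2\mathbb E\|W\|^2+2k_1^2M\,\mathbb E\|W\|+k_1^2M(2M+1).$$
Using (3.10), $M=2^{m+1}\sigma_{m+1}$ and $\sigma\le1$, we obtain
$$2^{-m}V_m\le\tfrac12(1+D)^2+2k_1^2(1+D)+5k_1^2.$$
Now sum (3.12) and apply the Cauchy–Schwarz inequality:
$$D^2\le\sigma\sum_{j=m+1}^J\frac{d_j^2}{\sigma_j}\le8k_1^2\sigma(1+D)^2.$$
Hence $D/(1+D)\le3k_1\sqrt\sigma\le\frac12$, and so $D\le6k_1\sqrt\sigma$.

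**Step 4.** We estimate $\|w-Sw\|$.

Since $M\ge1$, the law of $A+1$ is bounded by twice the law of $A$. Therefore $\mathbb E\|SZ_m-w\|^2\le2\mathbb E\|Z_m-w\|^2$. Take the $L^2$ norm in
$$\|w-Sw\|\le\|w-SZ_m\|+k_1\|Z_m-w\|.$$
By (3.9), we obtain
$$\|w-Sw\|\le(\sqrt2+k_1)D\|w\|\le15k_1^2\sqrt\sigma\,\|w\|\le\varepsilon\|w\|.\qquad\square$$

**Theorem 3.4.** *Suppose that $C$ has a bounded slice, and that either (1.3) holds or $\operatorname{rec}C$ lies in a ray. Let $x_1\in C_0=C$ and let $\ell$ satisfy (2.1). There is a procedure that, for every $S\in\mathcal A$, selects points $p_n\in C$ and numbers $\theta_n\ge0$ such that the algorithm*
$$C_n=\{z\in C_{n-1}:\langle x_1-p_n,z-p_n\rangle\le\theta_n\ell(z)\},\qquad x_{n+1}=P_{C_n}x_1$$
*satisfies $F(S)\subset C_n$ for all $n$ and $x_n\to P_{F(S)}x_1$ strongly.*

*Proof.* Write
$$p^*=P_{F(S)}x_1,\qquad\lambda_n=\sqrt{\gamma_n},\qquad\varepsilon_n=\frac{\gamma_n}{(n+1)k_1},\qquad T_n=\tfrac12(S^n+S^{n+1}).$$

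**Step 1.** We choose $p_n$ and obtain a local inequality.

Since $k_n<1+\lambda_n$, the mapping $(T_n+\lambda_nx_1)/(1+\lambda_n)$ is a contraction of $C$. Finitely many of its iterations produce $p_n\in C$ with
$$\|p_n-T_np_n-\lambda_na_n\|\le\lambda_n^2,\qquad a_n:=x_1-p_n. \tag{3.13}$$
For $w\in C$ we have $\|w-T_nw\|\le(n+1)k_1\|w-Sw\|$ and
$$\langle(I-T_n)p_n-(I-T_n)w,\ p_n-w\rangle\ge-(k_n-1)\|p_n-w\|^2.$$
Since $k_n-1\le\lambda_n^2/2$, these inequalities yield
$$\|w-Sw\|\le\varepsilon_n\quad\Longrightarrow\quad\langle a_n,w-p_n\rangle\le\lambda_n(1+\|w-p_n\|)^2. \tag{3.14}$$

**Step 2.** We show that $p_n\to p^*$.

Taking $w=p^*$ in (3.14) gives
$$\|p^*-p_n\|^2\le\langle p^*-x_1,p^*-p_n\rangle+\lambda_n(1+\|p^*-p_n\|)^2. \tag{3.15}$$
So $\{p_n\}$ is bounded, and (3.13) gives $\|p_n-T_np_n\|\to0$. By the parallelogram law,
$$\tfrac14\|S^np_n-S^{n+1}p_n\|^2\le k_n^2\|p_n-p^*\|^2-\|T_np_n-p^*\|^2\to0.$$
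It follows that
$$\|p_n-Sp_n\|\le\|p_n-S^{n+1}p_n\|+k_1\|S^np_n-p_n\|\to0.$$
By Lemma 2.1(ii), all weak cluster points of $\{p_n\}$ lie in $F(S)$. The inner product in (3.15) thus has nonpositive upper limit, and $p_n\to p^*$.

**Step 3.** We show that it suffices to select $\theta_n\to0$ with
$$\langle a_n,z-p_n\rangle\le\theta_n\ell(z),\qquad z\in F(S). \tag{3.16}$$

In that case each $C_n$ is closed and convex and contains $F(S)$. Hence $\|x_{n+1}-x_1\|\le\|p^*-x_1\|$, which gives
$$\|x_{n+1}-p^*\|^2\le2\langle x_1-p^*,x_{n+1}-p^*\rangle.$$
The sequence $\{x_n\}$ is bounded, $x_{n+1}\in C_n$, and $p_n\to p^*$. So the right side has nonpositive upper limit, and $x_n\to p^*$.

**Step 4.** We select $\theta_n$ when (1.3) holds.

Find the first $m\ge n$ with $\|p_m-Sp_m\|\le\nu(\varepsilon_n)/2$. This search ends by Step 2. Put $b_n=\|p_m-p_n\|$ and
$$\theta_n=2(1+\|p_m-x_1\|)\big(\lambda_n(2+b_n)^2+\|a_n\|b_n\big).$$
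Then $\theta_n\to0$.

Given $z\in F(S)$, let $i\ge0$ be the least integer with $2^{-i}\|z-p_m\|\le1$. Put $t=2^{-i}$ and $w=p_m+t(z-p_m)$. Either $w=z$, or $\frac12<\|w-p_m\|\le1$ and Theorem 3.3 applies. In both cases $\|w-Sw\|\le\varepsilon_n$. By (3.14),
$$t\langle a_n,z-p_n\rangle=\langle a_n,w-p_n\rangle-(1-t)\langle a_n,p_m-p_n\rangle\le\lambda_n(2+b_n)^2+\|a_n\|b_n.$$
Since $1/t\le\max\{1,2\|z-p_m\|\}\le2(1+\|p_m-x_1\|)\ell(z)$, (3.16) follows.

**Step 5.** We select $\theta_n$ when $\operatorname{rec}C$ lies in a ray.

Put $r_n=2+\lambda_n^{-1/4}$ and $\mu_n=\lambda_n(1+r_n)^2$, so that $r_n\to\infty$ and $\mu_n\to0$. Let
$$E_n=\{z\in C:\langle a_n,z-p_n\rangle\le\mu_n\},\qquad
\omega_n=\sup_{z\in C\setminus B_{r_n}(p_n)}\frac{\langle a_n,z-p_n\rangle_+}{\ell(z)},$$
with $\sup\emptyset=0$. Neither requires further values of $S$. By (3.14), every $w\in C\cap B_{r_n}(p_n)$ with $\|w-Sw\|\le\varepsilon_n$ lies in $E_n$. Thus $\theta_n=\mu_n+\omega_n$ always satisfies (3.16).

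Find the first $m\ge n$ with $k_1\|p_m-Sp_m\|\le\min\{1,\varepsilon_n\}$, and test whether
$$p_m\in B_{r_n}(p_n)\quad\text{and}\quad E_n\subset B_{r_n-1}(p_n). \tag{3.17}$$
Take $\theta_n=\mu_n$ if (3.17) holds, and $\theta_n=\mu_n+\omega_n$ otherwise.

Suppose that (3.17) holds. Each step of the orbit of $p_m$ has length at most $\min\{1,\varepsilon_n\}$. An orbit point in $B_{r_n}(p_n)$ therefore lies in $E_n$, and its successor again lies in $B_{r_n}(p_n)$. So the whole orbit lies in $E_n$, and $F(S)$ meets $E_n$ by Lemma 2.1(iii). The convex set $F(S)$ has no point $z$ with $r_n-1<\|z-p_n\|\le r_n$. Hence $F(S)\subset B_{r_n}(p_n)$, so $F(S)\subset E_n$ and (3.16) holds.

It remains to prove $\theta_n\to0$. Since $\operatorname{rec}C$ lies in a ray, there are only two cases.

- $\langle x_1-p^*,y\rangle\le0$ for all $y\in\operatorname{rec}C$. Then Lemma 2.3(i) and $a_n\to x_1-p^*$ give $\omega_n\to0$.
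- $\langle x_1-p^*,y\rangle>0$ for all nonzero $y\in\operatorname{rec}C$. Then Lemma 2.3(i) shows that the sets $E_n$ are uniformly bounded for large $n$, so (3.17) eventually holds.

In both cases $\theta_n\to0$. □

We can now answer the questions of Section 1.

**Theorem 3.5.** *Let $C$ be a nonempty closed convex subset of $H$ and $\{\gamma_n\}$ a positive nonincreasing null sequence. The following are equivalent.*

(a) *Some shrinking projection algorithm satisfies $F(S)\subset\bigcap_nC_n$ and $x_n\to P_{F(S)}x_1$ strongly, for all $S\in\mathcal A$ and $x_1\in C$.*

(b) *Some shrinking projection algorithm converges weakly to a point of $F(S)$, for all $S\in\mathcal A$ and $x_1\in C$.*

(c) *Some procedure stops and returns a closed half-space that meets $F(S)$ and excludes $x_1$, for all $S\in\mathcal A$ and $x_1\in C\setminus F(S)$.*

(d) *$C$ is a line, or $C$ has a bounded slice and either $\operatorname{rec}C$ lies in a ray or $\sum\sqrt{\gamma_n}/n<\infty$.*

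*Proof.* Clearly (a) implies (b).

Assume (b), and let $x_1\notin F(S)$. Stop at the first $n$ with $x_n\ne x_1$ and return $\{z:\langle z-x_n,x_1-x_n\rangle\le0\}$. This half-space excludes $x_1$. It contains $C_{n-1}$, and hence the weak limit. So (c) holds.

A procedure as in (c) cuts off every $x_1$. If $C$ is not a line, Theorem 3.1 shows that it has a bounded slice. Then $\operatorname{rec}C$ contains no line, so it either lies in a ray or contains two independent vectors. In the latter case Theorem 3.2 gives (1.3). Thus (c) implies (d).

Assume (d). By Theorem 3.4, it remains to prove (a) for $C=\mathbb R$. We claim that $St>t$ implies $F(S)\subset(t,\infty)$. Otherwise $F(S)\subset(-\infty,t)$ by convexity, so $Sx>x$ on $[t,\infty)$. The bounded orbit of $t$ would then increase to a fixed point, a contradiction. Likewise $St<t$ implies $F(S)\subset(-\infty,t)$. Evaluate $S$ along a dense sequence and intersect the corresponding closed half-lines. The resulting intervals decrease to $F(S)$, which proves (a). □

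**Corollary 3.6.** *Suppose that (d) fails, as it does for $C=H$ with $\dim H\ge2$. No deterministic rule that selects $\alpha_n$, $\hat\beta_n$ and $\theta_n$ from finitely many values of $S$ makes (1.2) well defined and weakly convergent to a fixed point for all $S\in\mathcal A$ and $x_1\in C$. In particular, no procedure can always supply the radius $r_0$ required by Theorem B.*

*Proof.* Such a rule would give an algorithm as in (b). □

**Remark 3.7.** The results relate to those of [7] as follows.

(1) Corollary 3.6 concerns the case $A=0$, $\kappa=0$, $c_n=0$ of [7, Theorem 3.1], where $A$ is the monotone mapping. The radius therefore cannot be dropped from that theorem, even in the plane and with an arbitrarily small positive sequence $\{\gamma_n\}$.

(2) For the class $\mathcal A$, Theorem 3.5 removes the radius in every case in which this is possible, and identifies the limit as $P_{F(S)}x_1$. We have not proved this positive part for $\kappa>0$, for $c_n>0$, or with a variational inequality.

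**Remark 3.8.** Condition (1.3) is necessary for the conclusion of Theorem 3.3, already when $C$ is a planar quadrant. Otherwise Step 4 in the proof of Theorem 3.4 would give an algorithm excluded by Theorem 3.2.

**Remark 3.9.** The lower bounds concern the guarantee that a half-space contains a fixed point. Convergence without this guarantee needs no radius, since the points $p_n$ in (3.13) converge to $P_{F(S)}x_1$ on every $C$. Methods whose sets depend on infinitely many values of $S$, such as that of [17], are not procedures in our sense.

## References

1. Goebel, K, Kirk, WA: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171–174 (1972)
2. Sahu, DR, Xu, HK, Yao, JC: Asymptotically strict pseudocontractive mappings in the intermediate sense. Nonlinear Anal. **70**, 3502–3511 (2009)
3. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
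4. Kim, TH, Xu, HK: Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. Nonlinear Anal. **64**, 1140–1152 (2006)
5. Ceng, LC, Yao, JC: Strong convergence theorems for variational inequalities and fixed point problems of asymptotically strict pseudocontractive mappings in the intermediate sense. Acta Appl. Math. **115**, 167–191 (2011)
6. Ge, CS, Liang, J, Xiao, TJ: Iterative algorithms with variable coefficients for asymptotically strict pseudocontractions. Fixed Point Theory Appl. **2010**, Article ID 948529 (2010)
7. Ge, CS: Strong convergence of iterative algorithms with variable coefficients for asymptotically strict pseudocontractive mappings in the intermediate sense and monotone mappings. Fixed Point Theory Appl. **2012**, 68 (2012)
8. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
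9. Diakonikolas, J, Guzmán, C, Martínez-Rubio, D: Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196 (2026)
10. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
11. John, F: Rotation and strain. Commun. Pure Appl. Math. **14**, 391–413 (1961)
12. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
13. Lim, TC, Xu, HK: Fixed point theorems for asymptotically nonexpansive mappings. Nonlinear Anal. **22**, 1345–1355 (1994)
14. Bruck, RE: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Isr. J. Math. **32**, 107–116 (1979)
15. Adly, S, Ernst, E, Théra, M: Well-positioned closed convex sets and well-positioned closed convex functions. J. Glob. Optim. **29**, 337–351 (2004)
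16. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77–108 (1934)
17. Matsushita, S, Takahashi, W: Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl. Math. Comput. **196**, 422–425 (2008)
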